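# Tight Regret Bounds for Survival Bandits under Drift in Survival and Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits whose rewards are survival probabilities at a fixed horizon and whose feedback is right-censored. Cui and Papanicolaou proved logarithmic regret for i.i.d. records and left non-stationary censoring open. We determine how much non-stationarity any policy can tolerate. Suppose each patient is seen alive at the horizon with probability at least $p\le1/2$, and the survival and censoring hazards move by at most $\varepsilon_S$ and $\varepsilon_C$ over $1/p$ consecutive patients. With $K$ arms, $T$ patients and feedback delay $O(1/p)$, the minimax regret is
$$\min\{T,\ \sqrt{KT/p}+\varepsilon_S\varepsilon_CT\}$$
up to universal constants. Either law may therefore vary arbitrarily at no cost if the other is fixed. Logarithmic regret is attainable for gaps above a constant multiple of $\varepsilon_S\varepsilon_C$. Below a smaller multiple, linear regret is unavoidable even if no reward ever changes. A second lower bound shows that, however slow the drift, rate-optimal exploration must use clusters of order $1/p$ patients. One policy attains all the upper bounds without knowing the drift. In contrast, KM-UCB has linear regret under arbitrarily slow drift.

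## 1. Introduction

Bandit allocation in a clinical trial uses the outcomes of early patients to choose treatments for later ones. When the outcome is a censored event time, the usual approach pools each arm's records into a Kaplan–Meier (KM) estimate. Pooling presumes that patients enrolled at different times are alike.

Consider a trial that recruits for several years. Supportive care improves, which changes when relapses occur. Follow-up practice also changes, which affects who drops out. Each patient's censoring time can be independent of that patient's survival time, and yet the two are dependent in the pooled sample, because both depend on the enrollment date. The natural remedy is to compare patients enrolled close together. A policy with logarithmic regret, however, gives an inferior arm to very few patients, and these may be far apart.

This paper asks how far the guarantee of Cui and Papanicolaou [4] can be extended to such trials, by any policy.

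### 1.1 Related work

**Censored bandits.** Abernethy, Amin and Zhu [1] used KM estimates in bandits with censored feedback. The KM-UCB policy of [4] combines a Greenwood index with a review step and has logarithmic regret. Xu, Lu and Song [19] treat a Cox model, and Wang et al. [17] allocate for efficient estimation. For missing outcomes, Mahrooghi et al. [8] prove a lower bound of order $\sqrt{KT/p}$. They also show that ignoring a variable which drives both outcome and missingness can force linear regret. In these works the law of a record, given the arm and the observed covariates, is fixed in time.

**Heterogeneous records.** Zhou [21] studied the KM estimator for non-identically distributed records. Tsiatis [16] showed that dependent censoring can exactly imitate independent censoring. Our lower bounds combine that fact with joint random-sign perturbations of two nuisance functions, as in Robins et al. [13].

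**Estimation and optimization tools.** Our estimator has the augmented inverse-weighting form of [14, 15]. It estimates the two nuisance functions on separate samples, following [11]. Its weights are related to redistribution to the right [5, 9] and to geometric resampling [10]. The policy uses randomized truncation [12], interleaved learners for delays [18], and Tsallis-INF [22] with the skipping and bonus devices of [6, 20].

### 1.2 Contributions

Theorems 3.1 and 3.3 give the minimax regret under drift and locate the threshold between logarithmic and linear regret at gaps of order $\varepsilon_S\varepsilon_C$. They also cover abrupt changes: $J_S$ changes in survival and $J_C$ changes in censoring cost $\min(J_S,J_C)/p$. We know of no earlier regret bound that lets both laws vary nonparametrically in time.

Theorem 3.2 constrains the timing of exploration. A policy that tolerates any positive drift must explore in clusters, even on a stationary instance.

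The main tool for the upper bounds is Theorem 2.1. It constructs an estimator from $O(1/p)$ consecutive records, on average, that is exactly unbiased if either law is constant. Theorem 4.1 gives the example for KM-UCB.

### 1.3 Organization

Section 2 develops the estimator. Section 3 gives the bandit model, the policy and the regret bounds. Section 4 treats KM-UCB and Section 5 concludes. Complete proofs are in the Supplementary Materials. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 2. Block estimation under drift

### 2.1 Survival analysis preliminaries

Fix one arm and a horizon $t^\dagger$. Patient $i$ has survival time $\tau_i$ and censoring time $C_i$, with survival functions $S_i$ and $G_i$. Put
$$X_i=\min(\tau_i,C_i),\qquad \delta_i=\mathbf 1\{\tau_i\le\min(C_i,t^\dagger)\},\qquad \mu_i=S_i(t^\dagger).$$
Call $i$ a *survivor* if $X_i>t^\dagger$. Otherwise $i$ is *dead* if $\delta_i=1$ and *censored* if $\delta_i=0$. *Age* means time since enrollment.

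**Assumption 2.1 (Independence and positivity).** All the variables $\tau_i,C_i$ are independent. They have hazard rates $\lambda_i$ and $\nu_i$ on $[0,t^\dagger]$, and $\mathbb P(X_i>t^\dagger)\ge p$.

**Definition 2.1 (Drift).** For a finite set $I$ of patients, let
$$\omega_S(I)=\min\Big\{1,\ \int_0^{t^\dagger}\big(\max_{i\in I}\lambda_i(u)-\min_{i\in I}\lambda_i(u)\big)\,du\Big\}.$$
Define $\omega_C(I)$ in the same way from the $\nu_i$.

Both quantities are subadditive over sets that intersect.

### 2.2 The block estimator

KM on a small block is biased even without drift, because its risk set can run out. We avoid this by borrowing a random number of later records.

Take an even $m\ge6/p$ and blocks $B_l=\{lm+1,\dots,(l+1)m\}$, $l\ge0$. The target is $\sum_{j\in B_0}\mu_j$. Split the patients into two sequences,
$$\mathcal W=B_0\cup\{\text{odd }i>m\},\qquad \mathcal U=\{\text{even }i>m\}.$$
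A *leader* of a sequence is a patient whose $\min(X_i,t^\dagger)$ exceeds that of every predecessor in the sequence. The first survivor is the last leader.

Let $U$ be the age at death of the last dead leader of $\mathcal U$, with $U=0$ if there is none. For $j\in\mathcal W$, let $\mathcal L_j$ be the set of censored leaders of $\mathcal W\cap(j,\infty)$, and define
$$W_j(u)=1+\sum_{i\in\mathcal L_j:\,X_i\le u}W_i(X_i).\tag{1}$$
The recursion is finite, since it stops at the first survivor after $j$.

**Definition 2.2 (Block estimator).**
$$Z=\sum_{j\in B_0}\mathbf 1\{X_j>U\}\big(W_j(U)-\delta_jW_j(X_j)\big).$$
Its *reach* $R$ is the least $l\ge1$ such that $B_1\cup\dots\cup B_l$ contains both an odd and an even survivor.

### 2.3 Main bias theorem

Write $\omega_S^l=\omega_S(B_0\cup\dots\cup B_l)$ and $\Omega_S=\sum_{l\ge0}2^{-l}\omega_S^l$. Define $\omega_C^l$ and $\Omega_C$ likewise.

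**Theorem 2.1 (Product bound for the bias).** *Under Assumption 2.1, $Z$ is determined by the records in $B_0,\dots,B_R$. Moreover $|Z|\le(R+1)m$, $\mathbb P(R>l)\le2e^{-3l}$, and*
$$\Big|\mathbb EZ-\sum_{j\in B_0}\mu_j\Big|\lesssim m\,\Omega_S\,\Omega_C.$$

*Proof sketch.* If the survival law is constant, the dead leaders form a Poisson process whatever the censoring laws are, and $\mathbb P(U\le u)=S(t^\dagger)/S(u)$. If the censoring law is constant, $W_j(u)$ is geometric with mean $1/G(u)$ whatever the survival laws are. Either fact makes $Z$ unbiased. The bias is bilinear in the departures from these two facts. Section S.1 gives the proof.

## 3. The drifting survival bandit and the cohort policy

### 3.1 Survival bandit model

At round $j$ the learner assigns a patient to an arm $a_j\in\{1,\dots,K\}$, where $K\ge2$. An *instance* fixes in advance the survival and censoring laws for every arm and round. The arms are independent and each satisfies Assumption 2.1. Write $\mu_{k,j}$ for the survival probability at $t^\dagger$ and $N_k(T)$ for the number of pulls of arm $k$. From now on $\omega_S$ and $\omega_C$ denote maxima over arms.

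Reporting follows [4]. Patient $i$ enters the observation pool at round $i+D_i$, after which all accrued follow-up is visible. Decisions use reports through the previous round. The delays are i.i.d. and independent of everything else. We fix an integer $d\ge t^\dagger$ with $\mathbb P(D_i\le d)\ge1/2$.

**Definition 3.1 (Cumulative regret).**
$$\mathcal R(T)=\max_k\sum_{j\le T}\mu_{k,j}-\sum_{j\le T}\mu_{a_j,j}.$$

An instance has *constant rewards* if $\mu_{k,j}$ does not depend on $j$. In that case $\mathcal R(T)$ is the regret of [4].

**Definition 3.2 (Drift classes).** For $\varepsilon_S,\varepsilon_C\in[0,1]$, the class $\mathcal D(\varepsilon_S,\varepsilon_C)$ consists of the instances with $\omega_S(I)\le\varepsilon_S$ and $\omega_C(I)\le\varepsilon_C$ for every $I=\{j,\dots,j+\lceil1/p\rceil\}$. The class $\mathcal J(J_S,J_C)$ consists of the instances whose survival laws change at no more than $J_S$ rounds and whose censoring laws change at no more than $J_C$ rounds.

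The value $\varepsilon_S=1$ leaves survival unrestricted, and $\varepsilon_C=1$ does the same for censoring.

### 3.2 The cohort policy

Set $m=12\lceil1/p\rceil$ and $\kappa=1+\lceil d/m\rceil$. A patient with $D_i>d$ is treated as censored at an independent uniform age in an artificial interval $[-1,0]$. This adds the same censoring hazard for every patient. It leaves the drift unchanged and replaces $p$ by $p/2$, so Theorem 2.1 applies. Let $Z_b$ and $R_b$ be the estimator and its reach with $B_b$ in place of $B_0$.

**Algorithm 1 (Cohort policy).** Keep $\kappa$ separate learners, which take turns in a fixed cycle. On its $n$th turn a learner does the following.

1. Let $q_n$ minimize $\langle q,\hat\ell_1+\dots+\hat\ell_{n-1}\rangle-8\sqrt n\sum_k\sqrt{q(k)}$ over probability vectors $q$.
2. Draw an arm $A_n\sim q_n$ and an independent length $M$ with $\mathbb P(M>l)=2^{-l}$, $l\ge0$. Assign the next $M$ blocks, $B_b,\dots,B_{b+M-1}$, to $A_n$. These blocks form a *cohort*.
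3. Before its next turn, compute from the cohort's records
$$Y=\frac1m\sum_{l\ge0}2^{R_{b+l}}Z_{b+l}\,\mathbf 1\{M>l+R_{b+l}\}.\tag{2}$$
4. With $\ell=-Y/25$ and $x_k=(nq_n(k))^{-1/2}$, set
$$\hat\ell_n(k)=\frac{\ell\,\mathbf 1\{A_n=k,\ |\ell|\le1/x_k\}}{q_n(k)}-\min(x_k,x_k^2).$$

At least $d$ rounds separate two cohorts of the same learner, so step 3 uses only available reports. The policy knows $K$, $p$ and $d$. It does not know $T$ or the drift.

### 3.3 Lower bounds

Here $p\le1/2$ and $c_0>0$ is a small universal constant. The bounds hold even for policies that know the class and see every record at once.

**Theorem 3.1 (Regret lower bound).** *For every policy and every $T$, the following hold using only instances with constant rewards.*

*(a) If $0<\Delta\le c_0\varepsilon_S\varepsilon_C$, some instance in $\mathcal D(\varepsilon_S,\varepsilon_C)$ has a unique best arm, all gaps at least $\Delta$, and $\mathbb E\mathcal R(T)\ge\Delta T/2$.*

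*(b)* $\displaystyle\sup_{\mathcal D(\varepsilon_S,\varepsilon_C)}\mathbb E\mathcal R(T)\gtrsim\min\{T,\ \sqrt{KT/p}+\varepsilon_S\varepsilon_CT\}$.

*(c)* $\displaystyle\sup_{\mathcal J(J_S,J_C)}\mathbb E\mathcal R(T)\gtrsim\min\{T,\ \sqrt{KT/p}+\min(J_S,J_C)/p\}$.

*Proof sketch.* A hidden sign moves deaths from early to late ages and also reduces censoring in between. The reward does not depend on the sign. Averaged over signs, the records have exactly the law of a stationary arm with a smaller reward. Section S.2 gives the construction.

When the drift is slow, the hidden sign can be detected, but only by comparing nearby patients on the same arm. Let $N_2^{(n)}(T)$ count the pulls of arm 2 that follow at least $n$ pulls of arm 2 within the preceding $H$ rounds.

**Theorem 3.2 (Exploration must be clustered).** *Let $K=2$, $0<\varepsilon\le1$ and $0<\Delta\le c_0$. There are an integer $H\lesssim1+\sqrt\Delta/(p\varepsilon)$ and a stationary instance, in which arm 2 has gap $\Delta$, with the following property.*

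*Suppose a policy has $\mathbb E\mathcal R(T)\le T^{1-\alpha}$ for some $\alpha>0$ and all large $T$, uniformly over the instances in $\mathcal D(\varepsilon,\varepsilon)$ with constant rewards and gap $\Delta$. Then on the stationary instance, for every $n\ge1$,*
$$\liminf_{T\to\infty}\frac{p\Delta\,\mathbb EN_2^{(n)}(T)+(n-1)p^2\Delta^2\,\mathbb EN_2(T)}{\ln T}\gtrsim\alpha.\tag{3}$$

Section S.3 gives the proof.

*Remark (Cluster size).* The case $n=1$ says that no number of isolated pulls can replace clustered ones. Suppose next that the regret on the stationary instance is at most $A\ln T/(p\Delta)$. If $n-1$ is at most a small multiple of $\alpha/(Ap)$, the second term in (3) is too small. Clusters of order $1/p$ must then keep occurring. This is the cohort size of Algorithm 1.

### 3.4 Regret analysis

Let $\Omega_{S,b}$ and $\Omega_{C,b}$ be the weighted drifts of Section 2.3 starting from block $b$. Define the *joint drift*
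$$Q(T)=m\sum_{0\le b<T/m}\Omega_{S,b}\,\Omega_{C,b}.$$

**Theorem 3.3 (Regret of the cohort policy).** *On every instance, Algorithm 1 satisfies*
$$\mathbb E\mathcal R(T)\lesssim\sqrt{KT(1/p+d)}+Q(T).\tag{4}$$
*The term $Q(T)$ may be replaced by $\varepsilon_S\varepsilon_CT$ on $\mathcal D(\varepsilon_S,\varepsilon_C)$, and by $\min(J_S,J_C)/p$ on $\mathcal J(J_S,J_C)$.*

*There is also a universal $C_0$ with the following property. Suppose an instance in $\mathcal D(\varepsilon_S,\varepsilon_C)$ has an arm $k^*$ such that $\mu_{k^*,j}-\mu_{k,j}\ge\Delta_k>C_0\varepsilon_S\varepsilon_C$ for all $j$ and all $k\ne k^*$. Then*
$$\mathbb E\mathcal R(T)\lesssim\Big(\frac1p+d\Big)\sum_{k\ne k^*}\frac{\ln(eT)}{\Delta_k}.\tag{5}$$

*Proof sketch.* The factor $2^R$ in (2) compensates for the chance that the cohort ends before the estimator is complete. Thus $Y$ inherits the product bias of Theorem 2.1, and it has a bounded third moment. Tsallis-INF is then applied to cohorts. Section S.4 gives the proof.

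When $d\lesssim1/p$, Theorems 3.1 and 3.3 match up to universal constants. The simulation in [4] is in this range, with $d=5$ and $1/p\approx5.5$. For longer delays the square-root terms differ by a factor $\sqrt{1+pd}$, while the drift terms and the gap threshold still match.

## 4. An example: KM-UCB under slow drift

**Theorem 4.1 (Linear regret of KM-UCB).** *Let $p\le1/2$, $0<\Delta\le c_0$ and $0<\varepsilon\le1$, and let the delays be geometric. There is a two-armed instance in $\mathcal D(\varepsilon,\varepsilon)$, with constant rewards and gap $\Delta$, on which KM-UCB with its review step [4, Algorithm 1] has*
$$\liminf_{T\to\infty}\mathbb E\mathcal R(T)/T>0$$
*for every admissible choice of its parameters.*

*Proof sketch.* The better arm drifts periodically. If it receives almost all patients, its pooled estimate converges to a value below the other arm's reward. The review step then selects the inferior arm at a positive rate. Section S.5 gives the proof.

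On the same instance, (5) gives logarithmic regret for the cohort policy whenever $C_0\varepsilon^2<\Delta$.

## 5. Conclusion

Logarithmic regret extends to drifting survival bandits precisely when the gaps exceed the product of the two drifts, up to constants. Tolerating any joint drift also forces exploration to be clustered.

Three questions remain. We have not optimized the dependence on delays much longer than $1/p$. The bound (5) has the worst-case variance scale $1/p$ where [4] has an arm-specific variance. Finally, our laws are fixed in advance, so drift that reacts to the trial's own results is not covered.

# Supplementary Materials

## S.1 Proof of Theorem 2.1

Ties before $t^\dagger$ have probability zero and are ignored. Each block after $B_0$ has $m/2$ patients of each parity. It therefore lacks a survivor of a given parity with probability at most $e^{-pm/2}\le e^{-3}$. This gives the tail of $R$. Neither $U$ nor the weights use records beyond $B_R$.

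**Conservation of mass.** Give each patient in $\mathcal W$ one unit of mass. A censored patient passes all mass held to the nearest earlier patient of $\mathcal W$ who is still at risk, if there is one. Dead patients keep their mass. By (1), $W_j(u)$ is the mass held by $j$ at any age $u\le X_j$. No mass moves past a survivor. Hence, for every $u\le t^\dagger$,
$$\sum_{j\in B_0}\Big[\mathbf 1\{X_j>u\}W_j(u)+\delta_j\mathbf 1\{X_j\le u\}W_j(X_j)\Big]\le(R+1)m.\tag{6}$$
Taking $u=U$ and $u=t^\dagger$ shows that $Z$ is a difference of two numbers in $[0,(R+1)m]$.

**The bias.** For $j\in B_0$ put $\chi_j(u)=G_j(u)\,\mathbb EW_j(u)-1$, so that $\chi_j(0)=0$. The objects $U$, $W_j$ and $(X_j,\delta_j)$ are independent. Therefore
$$\mathbb E[Z\mid U]=\sum_{j\in B_0}\mu_j+\Phi(U),\qquad \Phi(u)=\sum_{j\in B_0}\Big[S_j(u)\chi_j(u)-\int_u^{t^\dagger}\chi_jS_j\lambda_j\,dv\Big].$$
We have $|\Phi|\le\Gamma$, where
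$$\Gamma=\sup_u\sum_{j\in B_0}S_j(u)|\chi_j(u)|+\sum_{j\in B_0}\int_0^{t^\dagger}|\chi_j|S_j\lambda_j\,dv.$$
The next two lemmas complete the proof.

**Lemma S.1.1 (Survival factor).** $|\mathbb E\Phi(U)|\lesssim\Gamma\,\Omega_S$.

*Proof.* Let $\Pi$ be a unit-rate Poisson process on $[0,t^\dagger]\times[0,\infty)$. Let $U^0$ be the largest age of a point below the graph of $\lambda_1$, or zero if there is none. Then $\mathbb P(U^0\le u)=\phi(u):=\exp(-\int_u^{t^\dagger}\lambda_1)$. By Fubini's theorem,
$$\mathbb E\Phi(U^0)=\sum_{j\in B_0}\int_0^{t^\dagger}\chi_jS_j\,\phi\,(\lambda_1-\lambda_j)\,dv.$$
Together with $|\Phi|\le\Gamma$, this gives $|\mathbb E\Phi(U^0)|\le\Gamma\omega_S^0$.

We generate the leaders of $\mathcal U$ from $\Pi$, one patient at a time. Let $x<t^\dagger$ be the largest age reached so far, initially zero. The next patient $i$ becomes a leader with probability $S_i(x)G_i(x)$, decided by an independent coin. In that case, draw $C_i$ independently, conditioned to exceed $x$. Let death occur at the first point of $\Pi$ beyond age $x$ and below the graph of $\lambda_i$, unless censoring comes first.

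Only points up to the new largest age are inspected. By the strong Markov property the remaining points are still Poisson, so the leaders have the correct joint law.

If $U\ne U^0$, the age interval of some leader $i$ contains a point between the graphs of $\lambda_i$ and $\lambda_1$. Suppose $i\in B_l$. Then $B_1,\dots,B_{l-1}$ contain no even survivor, which has probability at most $e^{-3(l-1)}$. The point lies beyond the age reached by those blocks, and between the smallest and largest hazards of $B_0\cup\dots\cup B_l$. Given the history through those blocks, such a point exists with probability at most $\omega_S^l$. Thus
$$\mathbb P(U\ne U^0)\le\sum_{l\ge1}e^{-3(l-1)}\omega_S^l\lesssim\Omega_S.$$
Finally, $|\mathbb E\Phi(U)-\mathbb E\Phi(U^0)|\le2\Gamma\,\mathbb P(U\ne U^0)$. ∎

**Lemma S.1.2 (Censoring factor).** $\Gamma\lesssim m\,\Omega_C$.

*Proof.* Suppose first that $\omega_C^l<1$ for all $l$. Fix $j\in B_0$ and $u\le t^\dagger$. For $i\in\mathcal W$, let $g_i$ be the probability that no member of $\mathcal L_i$ has age at most $u$.

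*Step 1: comparison of $g_i$ with $G_j(u)$.* Relabel the patients of $\mathcal W\cap(i,\infty)$ as $r=1,2,\dots$. Put $y_0=0$, $y_r=\min\{u,\max(X_1,\dots,X_r)\}$ and
$$\xi_r=\mathbf 1\{r\text{ is not censored in }(y_{r-1},u]\}\ \exp\Big(\int_{y_{r-1}}^{y_r}\nu_r\Big).$$
If $X_r\le y_{r-1}$ then $\xi_r=1$. Otherwise, given $\tau_r$, the indicator equals one with probability $\exp(-\int_{y_{r-1}}^{\tau_r\wedge u}\nu_r)$, and then $y_r=\tau_r\wedge u$. So $\xi_r$ has mean one given the earlier records.

Define $\widetilde{\mathbb P}$ by multiplying each successive conditional law by $\xi_r$. Since $\xi_r\ge1$ for a survivor, each patient is still a survivor with conditional probability at least $p$. Summing over the position $r^*$ of the first survivor gives
$$g_i=\widetilde{\mathbb E}\exp\Big(-\sum_{r\le r^*}\int_{y_{r-1}}^{y_r}\nu_r\Big).$$
These intervals partition $(0,u]$. Hence $g_i/G_j(u)=\widetilde{\mathbb E}e^{\Xi}$, where $|\Xi|\le\omega_C^{l'}<1$ when that survivor lies in $B_{l'}$. In particular $g_i/G_j(u)\ge e^{-1}$. For $i\in B_l$ it follows that
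$$|G_j(u)/g_i-1|\lesssim\sum_{l'\ge l}e^{-3(l'-l)}\omega_C^{l'}.\tag{7}$$

*Step 2: the mean weight.* Let $i$ be the first member of $\mathcal L_j$. The other members of $\mathcal L_j$ are exactly the members of $\mathcal L_i$ with age above $X_i$. So (1) gives $W_j(u)=1+W_i(u)$ if $i$ exists and $X_i\le u$, and $W_j(u)=1$ otherwise.

Iterating, $W_j(u)$ is the number of states visited by an increasing chain started at $j$. Let $i^*$ be its last state. Whether a state $i$ is visited depends on records up to $i$. Whether the chain then stops depends on later records, and has probability $g_i$. Therefore
$$\mathbb EW_j(u)=\sum_i\mathbb P(i\text{ is visited})=\mathbb E[1/g_{i^*}].$$
Since $\mathbb P(i^*\in B_l)\le\mathbb P(R\ge l)\lesssim e^{-3l}$, inequality (7) gives
$$|\chi_j(u)|\lesssim\sum_{l'\ge0}(l'+1)e^{-3l'}\omega_C^{l'}\lesssim\Omega_C.$$
This proves the lemma in the first case.

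*Step 3: large drift.* Otherwise let $l$ be the first index with $\omega_C^l=1$, so that $\Omega_C\ge2^{-l}$. If $l=0$, taking expectations in (6) gives $\Gamma\le2m+2m\,\mathbb E(R+1)\lesssim m$.

If $l\ge1$, replace all patients from $B_l$ onward by independent patients with the laws of patient 1. Mark the new quantities with primes. The first case gives $\Gamma'\lesssim m\Omega_C$. The weights of $B_0$ are unchanged unless $R\ge l$, which is the same event as $R'\ge l$. Also,
$$S_j(u)|\chi_j(u)-\chi_j'(u)|\le\mathbb E\big[\mathbf 1\{X_j>u\}\,|W_j(u)-W_j'(u)|\big],$$
$$\int_0^{t^\dagger}|\chi_j-\chi_j'|S_j\lambda_j\,dv\le\mathbb E\big[\delta_j\,|W_j(X_j)-W_j'(X_j)|\big].$$
Summing over $j$ and applying (6) to both systems yields
$$\Gamma-\Gamma'\le2m\,\mathbb E[(R+R'+2)\mathbf 1\{R\ge l\}]\lesssim m2^{-l}\le m\Omega_C.\qquad∎$$

## S.2 Proof of Theorem 3.1

**Modules.** A *module* is an age interval cut into three equal parts. Only deaths occur in the first and third parts, and only censoring occurs in the second. With parameters $(s,g,\mu)$, the conditional probabilities of passing the three parts are $s$, $g$ and $\mu/s$. Thus $\mu$ is the true probability of surviving the module.

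On a part rescaled to $[0,1]$ and passed with probability $\theta$, use the hazard $(1-\theta)/(1-(1-\theta)v)$. The exit age is then uniform on that part. Hence the record law is determined by four cell probabilities, for early death, censoring, late death and passing:
$$1-s,\qquad s-sg,\qquad sg-\mu g,\qquad \mu g.\tag{8}$$
The hazard is pointwise monotone in $\theta$ and integrates to $-\ln\theta$. So the module's contribution to $\omega_S$ is at most the range of $\ln s$ plus the range of $\ln(\mu/s)$. Its contribution to $\omega_C$ is at most the range of $\ln g$. All instances below share the same hazards after $t^\dagger$.

For $|x|,|z|\le\rho_0$, a small universal constant, define the module $\mathsf M(x,z)$ by
$$s=0.95(1+x),\qquad g=0.95\,\frac{1+z}{1+xz},\qquad \mu=0.9(1+xz).$$
Then
$$sg=0.95^2\Big(1+\frac{x+z}{1+xz}\Big),\qquad \mu g=0.855(1+z)\ge0.8.$$
By (8), its cell probabilities are those of $\mathsf M(0,0)$ multiplied by $1+f_{x,z}$, where
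$$f_{-x,-z}=-f_{x,z},\qquad |f_{x,z}|\lesssim|x|+|z|,\qquad |f_{x,z}|\le\tfrac12.\tag{9}$$

**Part (a).** Choose $0<x\le c\varepsilon_S$ and $0<z\le c\varepsilon_C$ with $0.9xz=2\Delta$, for a small universal $c$. Arm 1 is stationary and uncensored with reward $0.9+\Delta$. In the stationary instance, every other arm is $\mathsf M(0,0)$ on $[0,t^\dagger]$.

For a sign sequence $\sigma$, change arm 2 at round $j$ to $\mathsf M(\sigma_jx,\sigma_jz)$. Its reward is always $0.9+2\Delta$. The product $xz$ does not vary, so $\omega_S\lesssim x$ and $\omega_C\lesssim z$. Each such instance is therefore in $\mathcal D(\varepsilon_S,\varepsilon_C)$.

Take independent fair signs. By (9), the history has the same law as in the stationary instance. The stationary regret is $\Delta(T-\mathbb EN_1(T))$, and the regret averaged over signs is at least $\Delta\,\mathbb EN_1(T)$. One of the two is at least $\Delta T/2$. For a policy that does not depend on $T$, Fatou's lemma also gives a single instance with $\limsup\mathbb E\mathcal R(T)/T\ge\Delta/2$.

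**Part (b).** Part (a) gives the drift term. The other term follows from the standard argument [3, 8], which we include. Censor patients in the first half of $[0,t^\dagger]$ with probability $1-2p$. Let deaths occur uniformly in the second half, and give every arm reward $1/2$. Some arm $k$ has $\mathbb EN_k(T)\le T/K$.

Raise that arm's reward by $\Delta=\min\{1/4,\frac18\sqrt{K/(pT)}\}$. The Kullback–Leibler divergence between the histories is at most $8p\Delta^2T/K\le1/8$. By Pinsker's inequality, arm $k$ now has at most $3T/4$ expected pulls. The regret is at least $\Delta T/4$.

**Part (c).** The instance just used is stationary, so only the second term needs proof. Let $J=\min(J_S,J_C)\ge1$ and $T'=\min\{T,\lfloor J/(16p)\rfloor\}$.

Arm 2 ordinarily has the module $(0.9,\,1.5p,\,0.7)$. In each of the first $T'$ rounds, independently with probability $p$, it has $(0.7,\,1,\,0.7)$ instead. By (8), the averaged record law in these rounds is that of the module
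$$\Big(\mathbb Es,\ \frac{\mathbb E[sg]}{\mathbb Es},\ \mu'\Big),\qquad \mu'=0.7\,\frac{\mathbb Es\,\mathbb Eg}{\mathbb E[sg]}\le\mathbb Es.$$
Here $\mathbb Es\,\mathbb Eg-\mathbb E[sg]=0.2p(1-p)(1-1.5p)\ge p/40$ and $\mathbb E[sg]\le3p$. Thus $\mu'=0.7+2\Delta$ with $\Delta\gtrsim1$.

Give arm 1 reward $0.7+\Delta$ and any remaining arms reward $0.7$. As in (a), the regret in the stationary instance with reward $\mu'$ and the averaged regret in the random instance sum to at least $\Delta T'$ at time $T'$.

The expected number of changes is at most $2pT'\le J/8$. By Markov's inequality, realizations with more than $J$ changes contribute at most $\Delta T'/8$. Some instance in the class therefore has regret $\gtrsim T'$ at time $T'$. With constant rewards the regret is nondecreasing, and the square-root term absorbs the rounding in $T'$. ∎

## S.3 Proof of Theorem 3.2

**The instances.** Let $\rho^2=2\Delta/0.81$. For an even integer $H$ put
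$$x_j=\rho\sin(\pi j/H),\qquad x_j'=\frac{\rho\cos(\pi j/H)}{\sqrt{1+x_j^2}}.$$
Then $(1+x_j^2)(1+x_j'^2)=1+\rho^2$.

Cut $[0,t^\dagger]$ into three intervals. On arm 2, the first has only censoring and is passed with probability $1.6p$. At round $j$, the other two are
$$\mathsf M(\sigma_jx_j,\sigma_jx_j)\quad\text{and}\quad\mathsf M(\sigma_j'x_j',\sigma_j'x_j').$$
The signs $\sigma_j$ are constant on each window of $H$ rounds between consecutive zeros of $(x_j)$. The signs $\sigma_j'$ are constant on the corresponding windows for $(x_j')$.

For all signs, the reward is $0.81+2\Delta$ and the survivor probability is at least $p$. The module parameters move by $\lesssim\rho/H$ per round. A choice $H\lesssim1+\sqrt\Delta/(p\varepsilon)$ thus puts all these instances in $\mathcal D(\varepsilon,\varepsilon)$.

Arm 1 is stationary and uncensored with reward $0.81+\Delta$. In the stationary instance, both modules of arm 2 are $\mathsf M(0,0)$ and its reward is $0.81$.

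**The divergence.** Reveal all records immediately. Let $P$ be the law of the history through $T$ in the stationary instance, and let $\bar P$ be its law under independent fair window signs. By (9), $d\bar P/dP$ is a product, over both modules and all their windows, of factors
$$\frac12\prod_{i\le N}(1+f_i)+\frac12\prod_{i\le N}(1-f_i).\tag{10}$$
Here $N$ is the number of pulls of arm 2 in the window. The variable $f_i$ is the value of $f$, with sign $+1$, at the cell observed on the $i$th pull. It is zero if the patient does not reach the module.

Under $P$, given the past, $f_i$ has mean zero and second moment at most some $v\lesssim p\Delta$. Also $|f_i|\le1/2$.

Put $r_0=0$ and $r_i=(r_{i-1}+f_i)/(1+r_{i-1}f_i)\in[-1,1]$. By induction, (10) equals $\prod_{i\le N}(1+r_{i-1}f_i)$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, the window contributes at most $v\,\mathbb E\sum_{i\le N}r_{i-1}^2$ to $\mathrm{KL}(P,\bar P)$. Moreover,
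$$1-r_i^2=\frac{(1-r_{i-1}^2)(1-f_i^2)}{(1+r_{i-1}f_i)^2}\ge(1-r_{i-1}^2)(1-2r_{i-1}f_i-2f_i^2).$$
Each pull therefore raises $r^2$ by at most $2v$ in conditional mean. Hence $\mathbb Er_{i\wedge N}^2\le2v\,\mathbb EN$ for every $i$.

The terms $r_{i-1}^2$ with $i\le n$ have expected sum at most $2(n-1)v\,\mathbb EN$. Each later term is at most one, and its pull is counted by $N_2^{(n)}$. Summing over windows and modules gives
$$\mathrm{KL}(P,\bar P)\le2v\,\mathbb EN_2^{(n)}(T)+4(n-1)v^2\,\mathbb EN_2(T).$$

Let $E=\{N_2(T)>T/2\}$. The regret assumption and Markov's inequality give $P(E)+\bar P(E^c)\le4T^{-\alpha}/\Delta$. The Bretagnolle–Huber inequality [7, Theorem 14.2] states that $P(E)+\bar P(E^c)\ge\frac12e^{-\mathrm{KL}(P,\bar P)}$. Thus $\mathrm{KL}(P,\bar P)\ge\ln(\Delta T^\alpha/8)$, which proves (3). ∎

## S.4 Proof of the regret bound

### S.4.1 One learner

The following lemma adapts the arguments of [6, 20, 22].

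**Lemma S.4.1 (Losses with three moments).** *Given $\mathcal F_{n-1}$, let $\ell_n\in\mathbb R^K$ be independent of $A_n\sim q_n$, with $\mathbb E[|\ell_n(k)|^3\mid\mathcal F_{n-1}]\le1$. Apply steps 1 and 4 of Algorithm 1 with $\ell=\ell_n(A_n)$. Let $n^*$ be bounded, with $\{n^*\ge n\}\in\mathcal F_{n-1}$. Then for every arm $k^*$,*
$$\mathbb E\sum_{n\le n^*}\big(\ell_n(A_n)-\ell_n(k^*)\big)\le14\,\mathbb E\sum_{n\le n^*}\zeta_n,\qquad \zeta_n=\frac1n+\sum_{k\ne k^*}\sqrt{\frac{q_n(k)}n}.$$

*Proof.* Write $\mathbb E_n$ for expectation given $\mathcal F_{n-1}$. Put $q=q_n$, $\beta_k=\min(x_k,x_k^2)$ and $\tilde\ell(k)=\ell_n(k)\mathbf 1\{|\ell_n(k)|\le1/x_k\}$. The moment bound gives $|\mathbb E_n[\tilde\ell(k)-\ell_n(k)]|\le\beta_k$. Therefore
$$\mathbb E_n\ell_n(k)-2\beta_k\le\mathbb E_n\hat\ell_n(k)\le\mathbb E_n\ell_n(k).$$
Since $\sum_kq(k)\beta_k\le\zeta_n$,
$$\mathbb E_n[\ell_n(A_n)-\ell_n(k^*)]\le\mathbb E_n[\langle q,\hat\ell_n\rangle-\hat\ell_n(k^*)]+2\zeta_n.\tag{11}$$

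Let $\eta_n=1/(4\sqrt n)$, $1/\eta_0=0$ and $\psi(w)=2\sum_k\sqrt{w(k)}-2$. Define
$$\Psi_n=\min_w\{\langle w,\hat\ell_1+\dots+\hat\ell_n\rangle-\psi(w)/\eta_n\}$$
over probability vectors. Then $\Psi_0=0$ and $\Psi_n\le\sum_{i\le n}\hat\ell_i(k^*)$. The minimizer $q$ is interior. Expanding its objective around $q$ gives
$$\Psi_n-\Psi_{n-1}\ge\langle q,\hat\ell_n\rangle-\Big(\frac1{\eta_n}-\frac1{\eta_{n-1}}\Big)\psi(q)-\Sigma_n,$$
where
$$\Sigma_n=\max_w\sum_k\Big[(q(k)-w(k))z_k-\frac{(\sqrt{w(k)}-\sqrt{q(k)})^2}{\eta_n\sqrt{q(k)}}\Big]$$
and $z$ is $\hat\ell_n$ shifted by any constant. The term containing $\psi(q)$ is at most $8\zeta_n$.

Take $z_k=\hat\ell_n(k)-\tilde\ell(k^*)\mathbf 1\{A_n=k^*\}$ and $y_k=\eta_n\sqrt{q(k)}\,z_k$. The loss and the bonus each contribute at most $1/4$ to $|y_k|$. Maximizing each coordinate separately gives
$$\Sigma_n\le\sum_k\frac{\eta_nq(k)^{3/2}z_k^2}{1+y_k}\le2\eta_n\sum_kq(k)^{3/2}z_k^2.$$
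For $k\ne k^*$ we have $\mathbb E_nz_k^2\le6/q(k)$. For $k^*$ we have
$$\mathbb E_nz_{k^*}^2\le\frac{2(1-q(k^*))^2+2/n}{q(k^*)}.$$
Thus $\mathbb E_n\Sigma_n\le4\zeta_n$. Summing to $n^*$ and using (11) proves the lemma. ∎

### S.4.2 Proof of Theorem 3.3

**One cohort.** Condition on all earlier cohorts, which fixes the starting block $b$. Let $Y(k)$ be (2) computed from arm $k$'s potential records. The vector $Y$ is independent of the chosen arm. Since $M$ is independent of the records,
$$m\,\mathbb EY(k)=\sum_{l\ge0}2^{-l}\,\mathbb EZ_{b+l}(k).\tag{12}$$
The expected total reward of the cohort on arm $k$ is the same sum with $\sum_{j\in B_{b+l}}\mu_{k,j}$ in place of $\mathbb EZ_{b+l}(k)$.

The tail of $R$ gives
$$\mathbb E[4^R(R+1)^3]\le32+\sum_{r\ge2}2e^{-3(r-1)}4^r(r+1)^3<125.$$
By Minkowski's inequality, $\|Y(k)\|_3\le5\sum_{l\ge0}2^{-l/3}\le25$. So Lemma S.4.1 applies to each learner. Here $\mathcal F_{n-1}$ is generated by all cohorts before that learner's $n$th turn, and $n^*$ counts its cohorts that start by round $T$. Note that $n^*\le\lceil T/(\kappa m)\rceil$ and $\kappa m\lesssim1/p+d$.

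Let $k^*$ be a best arm through $T$. Let $\bar{\mathcal R}$ be the expected regret against $k^*$ through the end of the cohort containing $T$. That cohort extends past $T$ by at most $2m$ rounds in expectation. Finally, let $\Theta$ be the sum of $\mathbb E\sum_{n\le n^*}\zeta_n$ over the learners.

**The general bound.** If $T<\kappa m$, all versions of (4) follow from $\mathcal R(T)\le T$. Assume $T\ge\kappa m$. By (12), Theorem 2.1 and Lemma S.4.1,
$$\bar{\mathcal R}\lesssim m\Theta+Q(T)+m.$$
Indeed, each block's bias is weighted by the probability that the block lies in a cohort starting by $T$. Blocks that start after $T$ have total weight one and bias $\lesssim m$.

By Cauchy–Schwarz, $\sum_{n\le n^*}\zeta_n\le4\sqrt{Kn^*}$. Hence $m\Theta\lesssim\sqrt{KT\kappa m}$, which proves (4).

On $\mathcal D(\varepsilon_S,\varepsilon_C)$, subadditivity gives $\omega_S^l\le12(l+1)\varepsilon_S$. So $\Omega_{S,b}\le48\varepsilon_S$, and likewise $\Omega_{C,b}\le48\varepsilon_C$. Thus $Q(T)\lesssim\varepsilon_S\varepsilon_CT$.

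On $\mathcal J(J_S,J_C)$, one change lies in at most $l+1$ runs of $l+1$ consecutive blocks. So $\sum_b\Omega_{S,b}\le4J_S$, while $\Omega_{C,b}\le2$. By symmetry, $Q(T)\le8m\min(J_S,J_C)$.

**The logarithmic bound.** Choose $C_0$ so that every block bias is at most $m\min_k\Delta_k/4$. Then $\mathbb E[Z_b(k^*)-Z_b(k)]$ is at least half the true reward difference on that block. By (12) and Lemma S.4.1, $\bar{\mathcal R}\le C_1m\Theta$ for a universal $C_1$.

Every cohort contains at least one block, so
$$\bar{\mathcal R}\ge m\sum_{\text{learners}}\mathbb E\sum_{n\le n^*}\sum_{k\ne k^*}q_n(k)\Delta_k.$$
Apply $C_1\sqrt{q/n}\le q\Delta/2+C_1^2/(2n\Delta)$ to each square root in $\Theta$. The first terms total at most $\bar{\mathcal R}/2$. It follows that
$$\bar{\mathcal R}\lesssim\kappa m\sum_{k\ne k^*}\frac{\ln(eT)}{\Delta_k}.$$
Regret increments are nonnegative here, so $\mathbb E\mathcal R(T)\le\bar{\mathcal R}$. This proves (5). ∎

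## S.5 Proof of Theorem 4.1

We use the following facts from [4, Sections 3.2–3.3]. The index of KM-UCB is the KM estimate plus a Greenwood bonus. Its review bound is obtained by subtracting a radius from the Nelson–Aalen estimate on the arm's completed prefix and converting to a survival probability. The bonus and the radius are $O(\sqrt{\ln j/j})$ at round $j$ when the risk set at $t^\dagger$ has order $j$.

The arm with the largest review bound replaces the index maximizer $b$ under two conditions. Its bound must exceed the index of $b$ by more than $c\ln(j-1)/N_b(j-1)$, and it must not have been pulled in the previous $L$ rounds. For an arm with i.i.d. records, the review bound is below the true reward with probability at most $1/(j-1)$ [4, Theorem 3.2, proved arm by arm].

Take the instance of Section S.3 with all signs equal to $+1$. Arm 2 has period $2H$ and reward $0.81+2\Delta$. The map $j\mapsto-j$ changes the sign of $x_j$ only, and $j\mapsto H-j$ changes the sign of $x_j'$ only. By (9), the record law averaged over a period is exactly the stationary law with reward $0.81$.

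Suppose $\mathbb EN_1(T)/T\to0$ along a subsequence. The largest of $T$ geometric delays is $O_{\mathbb P}(\ln T)$. So, uniformly over $j\in[T/2,T]$, both the reported records of arm 2 and its completed prefix differ from its first $j$ potential records in $o_{\mathbb P}(T)$ entries.

Apply the Glivenko–Cantelli theorem in each residue class modulo $2H$. The Nelson–Aalen and KM maps are continuous under uniform convergence of the sub-distribution functions when the limiting risk probability is positive [2, Chapters II and IV]. Hence the index and the review bound of arm 2 converge in probability to $0.81$, uniformly over these rounds. The allowance $c\ln(j-1)/N_2(j-1)$ tends to zero.

Arm 1 is stationary, so its review bound is at least $0.81+\Delta$ in all but $O_{\mathbb P}(1)$ of these rounds. With probability tending to one, in each remaining round arm 1 is pulled unless it was pulled in the previous $L$ rounds. Thus $N_1(T)\ge T/(2L+2)-O_{\mathbb P}(1)$, a contradiction. Since $\mathcal R(T)=\Delta N_1(T)$, the theorem follows. ∎
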